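\documentclass[preprint,1p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\saw}[1]{\left(\!\left(#1\right)\!\right)}

\begin{document}

\begin{frontmatter}

\title{On the aggregation of a Boolean formula into one congruence and on the parameterized complexity of counting the integer points of a simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that any Boolean formula can be aggregated, in polynomial time, into one linear congruence in three integer unknowns ranging over a polytope. The coefficients of the congruence are affine functions of the input bits. We deduce that counting the non-negative solutions of one linear Diophantine equation, with data in binary and the number of variables as parameter, is \#W[SAT]-hard under reductions that make one query. The problem is therefore hard for every level of the \#W-hierarchy, while a \#W[P] oracle suffices to solve it. With the same encoding and parameter, the Frobenius problem is W[SAT]-hard.
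\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\alpha_1,\dots,\alpha_n,\beta$ be positive integers, written in binary with $L$ bits in total. They define the knapsack equation
\begin{equation*}
(K)=\left\{
\begin{array}{l}
\alpha_1x_1+\dots+\alpha_nx_n=\beta\\
x\in\Z^n_+ .
\end{array}\right.
\end{equation*}
The number $\sigma(\alpha,\beta)$ of solutions of $(K)$ is called the \textit{denumerant}. When $\gcd(\alpha)=1$, the largest integer that is not a non-negative integer combination of the $\alpha_j$ is the \textit{Frobenius number} $g(\alpha)$. For example, if $\alpha=(3,5)$ then $g(\alpha)=7$ and $\sigma(\alpha,15)=2$, the two solutions being $(5,0)$ and $(0,3)$.

In \cite{PVL}, Poirion, Vu and Liberti, extending work of Bradley \cite{Bradley} and Kannan \cite{Kannan83}, aggregate any Diophantine system with a pointed cone into one equation with the same solutions. They then write the number of solutions as a one-dimensional integral. Counting the integer points of a polytope with few facets thus amounts to evaluating a denumerant with few variables, and one would like to know how hard this evaluation is.

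In \cite{Lenstra}, Lenstra proves that the feasibility of $(K)$ can be decided in time $f(n)L^{O(1)}$, that is, it is \textit{fixed-parameter tractable}. In \cite{Barvinok}, Barvinok computes $\sigma(\alpha,\beta)$ in polynomial time for fixed $n$, and in \cite{Kannan92}, Kannan does the same for $g(\alpha)$. In both cases the degree of the polynomial grows with $n$. Another counting algorithm for fixed $n$ is given in \cite{XZ}, and counting with small coefficients is studied in \cite{DDHSW}. When $n$ is unrestricted, the Frobenius problem is NP-hard \cite{RA} and even $\Sigma_2^{\mathrm P}$-complete \cite{Matsubara,Rothvoss}. Among the lower bounds for few variables, the closest to ours is due to Nguyen and Pak \cite{NP}, who prove that short Presburger sentences with three alternating quantifiers are NP-hard. In \cite{EH}, Eisenbrand and H\"ahnle prove that minimizing the number of integer points in a translate of a polygon is NP-hard. In \cite{Herrmann}, Herrmann proves that integer quadratic programming is W[1]-hard in the number of variables. None of these results locates the denumerant or the Frobenius number in the hierarchy
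$$\mathrm{FPT}\subseteq \mathrm{W}[1]\subseteq \mathrm{W}[2]\subseteq\dots\subseteq \mathrm{W[SAT]}\subseteq \mathrm{W[P]}$$
or in its counting analogue.

In this paper we prove that, with parameter $n$, the denumerant is \#W[SAT]-hard and the Frobenius problem is W[SAT]-hard. In particular, an oracle that counts $k$-cliques would not make the denumerant fixed-parameter tractable, unless it did so for the whole of \#W[SAT]. We also observe that Barvinok's method reduces the denumerant to \#W[P]. Its complexity thus lies between the last two classes of the counting hierarchy. We leave open whether it is \#W[P]-hard.

The main tool is an aggregation that removes variables as well as constraints. We replace the step by step evaluation of a formula by a nearby linear system, which turns out to be an interpolation problem for three polynomials. Evaluating these polynomials at a large integer leaves three unknowns, subject to one congruence for each step. The congruences are then merged with the multipliers $1/q_j$ used in \cite{PVL}, where the $q_j$ are pairwise coprime. We use the three-register programs of Ben-Or and Cleve \cite{BC}, which build on \cite{Barrington}. We also borrow from \cite{NP} the idea of storing a list in the residues of the convergents of a continued fraction, and of recognizing these convergents by a lattice-free parallelogram.

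Section~\ref{sec:formula} aggregates a formula into one congruence. Section~\ref{sec:table} shows how a constant number of constraints can multiply an unknown by an entry of a table. The denumerant is treated in Section~\ref{sec:count}, together with simplices and Fourier--Dedekind sums, and the Frobenius number in Section~\ref{sec:frob}.

\section{Notation}

We write $[\nu]=\{1,\dots,\nu\}$. The infinity norm of a vector, and the induced norm of a matrix, are denoted by $\|\cdot\|$. Polytopes are given by inequalities with integer coefficients. A strict inequality $a<b$ between integer expressions stands for $a\le b-1$.

We refer to \cite{FG} for parameterized complexity. An algorithm runs in \textit{fpt time} if it takes time $f(k)L^{O(1)}$, where $k$ is the parameter, $L$ is the input length and $f$ is computable. The parameter of any oracle query must be bounded by a computable function of $k$. The class W[SAT] is defined by the following complete problem: given a Boolean formula of arbitrary depth and a parameter $k$, is there a satisfying assignment with exactly $k$ true variables? Counting these assignments defines \#W[SAT], which contains \#W[$t$] for every $t$. The class \#W[P] consists of the functions that count the accepting runs of a machine working in fpt time with $f(k)\log L$ nondeterministic bits.

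\begin{defi}
A $(k,\nu)$-formula is a Boolean formula $\Phi$ in variables $\xi_{s,j}$, where $s\in[k]$ and $j\in[\nu]$. A tuple $i\in[\nu]^k$ defines the assignment $\xi(i)$ in which $\xi_{s,j}=1$ if and only if $i_s=j$. We denote by $\#\Phi$ the number of tuples $i$ such that $\Phi(\xi(i))=1$. The numbers $k$ and $\nu$ are given in unary.
\end{defi}

Take a formula with $\nu\ge k$ variables. Replace its $j$th variable by $\bigvee_s\xi_{s,j}$, and add the conditions $\bigvee_{j<j'}(\xi_{s,j}\wedge\xi_{s+1,j'})$ for $s<k$. For the resulting $(k,\nu)$-formula, $\#\Phi$ is the number of satisfying assignments with exactly $k$ true variables. Hence, with parameter $k$, computing $\#\Phi$ is \#W[SAT]-hard and deciding $\#\Phi>0$ is W[SAT]-hard.

We need the following case of the known aggregation results \cite{Kannan83,PVL}, and include its short proof.

\begin{lemme}\label{lem:agg}
Given a polytope $\Pi\subset\R^p$ defined by $p'$ inequalities, we can construct in polynomial time an equation $(K)$ with $n=p+p'+1$ such that the projection on the first $p$ coordinates maps its solutions bijectively onto a translate of $\Pi\cap\Z^p$.
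\end{lemme}
\begin{proof}
Translate $\Pi$ into $\R^p_+$ by an integer vector and add slack variables. Let $U\ge1$ be an integer bound on the sum of all these variables. With one more slack variable, we get a system $Ax=b$, $\sum_jx_j=U$, $x\in\Z^n_+$. Take an integer $N$ larger than $\|Ax-b\|$ for all $x\ge0$ of sum $U$, and let $T=(1,N,\dots,N^{p'-1})$. For such an integer vector $x$, the equation $TAx=Tb$ is equivalent to $Ax=b$.

Let $\mu=\max_j|(TA)_j|$ and $W=(U+1)\mu+|Tb|+1$. Put $\alpha_j=(TA)_j+W$ and $\beta=Tb+WU$. If $\sum_jx_j>U$, then $\alpha^\top x\ge(U+1)(W-\mu)>\beta$. If $\sum_jx_j<U$, then $\alpha^\top x\le(U-1)(W+\mu)<\beta$. So $(K)$ has the same solutions as the system.
\end{proof}

\section{Aggregation of a Boolean formula}\label{sec:formula}

In this section $\Phi$ is any Boolean formula, and $\xi$ is a $0/1$ vector of values for its variables.

\subsection{From a formula to an interpolation problem}

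Consider three registers $r_1,r_2,r_3$. An \textit{instruction} $(a,b,c)$, with $a\ne b$, adds $c\,r_b$ to $r_a$. Here $c$ is $0$, $\pm1$, or plus or minus a variable of $\Phi$.

\begin{lemme}[\cite{BC}]\label{lem:program}
We can construct in polynomial time instructions $(a_j,b_j,c_j)$, $j\in[m]$, which transform $(1,0,0)$ into $(1,\Phi(\xi),0)$ for every $\xi$.
\end{lemme}
\begin{proof}
By Spira's theorem \cite{Spira}, we can rewrite $\Phi$ in polynomial time as a formula over $\neg$ and binary $\wedge$ of logarithmic depth. We show by induction that, for a formula $F$ of depth $d$, at most $4^d$ instructions suffice to add $\pm Fr_b$ to $r_a$ and leave the other registers unchanged. For $\neg F$, add $\pm r_b$ and then $\mp Fr_b$. For $F\wedge F'$, let $e$ be the third index. Add in turn $\mp Fr_e$ to $r_a$, $F'r_b$ to $r_e$, $\pm Fr_e$ to $r_a$, and $-F'r_b$ to $r_e$.
\end{proof}

By appending instructions with $c=0$, we may assume that each of $1,2,3$ occurs among the $a_j$. We put $a_0=1$ and
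$$J_a=\{j\in\{0,\dots,m\}\mid a_j=a\},\qquad m_a=|J_a| ,$$
so that $m_1+m_2+m_3=m+1$. Let $\rho=1+80m^24^m$, $t_0=0$, and $t_j=\rho^j$ for $j\in[m]$. We consider the following system in the unknowns $u_0,\dots,u_m$:
\begin{equation}\label{eq:cauchy}
u_j=c_j\sum_{l\in J_{b_j}}\frac{t_j}{t_j-t_l}\,u_l\qquad(j\in[m]).
\end{equation}
It is well defined because $j\notin J_{b_j}$. The fraction is close to $1$ when $l<j$ and close to $0$ when $l>j$, so the system imitates the program.

\begin{lemme}\label{lem:cauchy}
For every $\xi$, the solutions of \eqref{eq:cauchy} form a line. It is spanned by a vector $u$ with $u_0=1$ and
$$\Big\|\Big(\sum_{l\in J_a}u_l\Big)_{a=1,2,3}-(1,\Phi(\xi),0)\Big\|\le\frac1{20}.$$
\end{lemme}
\begin{proof}
Index the rows and columns of matrices by $0,\dots,m$. Let $G_{jl}=c_j$ if $l<j$ and $l\in J_{b_j}$, and let $G_{jl}=0$ otherwise. Each fraction in \eqref{eq:cauchy} is within $1/(\rho-1)$ of $1$ if $l<j$, and of $0$ if $l>j$. Hence the system reads $(I-G-E)u=u_0e_0$, where $e_0$ is the first unit vector, row $0$ of $E$ is zero, and $\|E\|\le m/(\rho-1)$.

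Forward substitution gives $\|(I-G)^{-1}\|\le2^m$. Therefore $\|(I-G)^{-1}E\|\le 1/(80m2^m)$, and $I-G-E$ is invertible. So the solutions form a line, and the solution with $u_0=1$ satisfies $\|u\|\le2^{m+1}$.

Let $\bar u=(I-G)^{-1}e_0$. By induction on $j\ge1$, $\bar u_j$ is the amount added by the $j$th instruction. Thus $\sum_{l\in J_a}\bar u_l$ is the final value of $r_a$. Finally $\|u-\bar u\|=\|(I-G)^{-1}Eu\|\le1/(40m)$, and each sum has at most $2m$ terms.
\end{proof}

Let $D_a(X)=\prod_{l\in J_a}(X-t_l)$. For $j\in[m]$ we define an integer linear form on $\R^3$ by
$$\ell_j(y)=D_{b_j}(t_j)\,y_{a_j}-c_j\,t_j\,D'_{a_j}(t_j)\,y_{b_j}.$$
Its coefficients are affine functions of $\xi$. The coefficient $d_j=D_{b_j}(t_j)$ is non-zero and does not depend on $\xi$. We call a triple $f\in\Q[X]^3$ \textit{admissible} if $\ell_j(f(t_j))=0$ for all $j\in[m]$.

\begin{lemme}\label{lem:poly}
We can compute in polynomial time an integer $K$ with the following property. For every $\xi$ there are admissible triples $f,f^1,f^2,f^3\in\Z[X]^3$, with coefficients at most $K$ in absolute value, such that:
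\begin{enumerate}
\item[(i)] $\deg f_a<m_a$, and the vector of the coefficients of $X^{m_a-1}$ in $f_a$ is within $\lambda/20$ of $\lambda(1,\Phi(\xi),0)$, for some $\lambda>1/2$;
\item[(ii)] $\deg f^e_a\le m_a$, with equality if and only if $a=e$.
\end{enumerate}
\end{lemme}
\begin{proof}
The partial fraction decompositions
$$\frac{f_a(X)}{D_a(X)}=\sum_{l\in J_a}\frac{u_l}{X-t_l}\qquad(a=1,2,3)$$
identify the triples satisfying $\deg f_a<m_a$ with the vectors $u\in\Q^{m+1}$. We have $u_j=f_{a_j}(t_j)/D'_{a_j}(t_j)$, and the right-hand side of \eqref{eq:cauchy} equals $c_jt_jf_{b_j}(t_j)/D_{b_j}(t_j)$. So $f$ is admissible if and only if $u$ solves \eqref{eq:cauchy}. Moreover, the coefficient of $X^{m_a-1}$ in $f_a$ is $\sum_{l\in J_a}u_l$. By Lemma~\ref{lem:cauchy}, these admissible triples form a line, and every non-zero integer triple on it satisfies (i), up to sign. The bound $\lambda>1/2$ holds because the leading coefficient of $f_1$ is a positive integer.

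The admissible triples with $\deg f_a\le m_a$ form a space of dimension at least $(m+4)-m=4$. Send such a triple to its three coefficients of $X^{m_a}$. The kernel of this map is the line above, so the map is onto $\Q^3$. Integer multiples of preimages of the unit vectors satisfy (ii).

All these triples come from linear systems with $O(m)$ unknowns and integer entries at most $\rho^{2m(m+1)}$ in absolute value, whatever $\xi$ is. Cramer's rule gives a bound $K$ of polynomial length that depends only on $m$.
\end{proof}

\subsection{From the interpolation problem to one congruence}

We now evaluate the polynomials at a large integer $B$. The point to check is that this creates no new short solution.

\begin{theo}\label{th:formula}
Given a Boolean formula $\Phi$ and an integer $R\ge1$ in binary, we can construct in polynomial time integers $Q,Y\ge2$, an affine map $\xi\mapsto\gamma(\xi)\in\Z^3$ with integer coefficients, and a cone $C\subset\R^3$ defined by four inequalities, with $y_1>0$ on $C\setminus\{0\}$, such that the following holds. For every $0/1$ vector $\xi$, let
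$$S(\xi)=\{y\in C\cap\Z^3\mid \gamma(\xi)^\top y\equiv0\ (\mathrm{mod}\ Q),\ 1\le y_1\le RY\}.$$
If $\Phi(\xi)=0$, then $S(\xi)$ is empty. If $\Phi(\xi)=1$, there is $y^*\in\Z^3$ with $1\le y_1^*\le Y$ such that $S(\xi)=\{hy^*\mid h\in\Z,\ 1\le h\le RY/y^*_1\}$.
\end{theo}
\begin{proof}
Increase $K$ so that $K\ge t_m$ and $K\ge\prod_j|d_j|$. Let $B$ be the least even power of $\prod_{e=1}^m(\rho^e-1)$ such that $B\ge100\cdot2^mK^4R$. Put $q_j=B-t_j$ for $j\in[m]$, so that $q_j\ge B/2$.

\medskip\noindent{\bf Claim 1:} The numbers $q_1,\dots,q_m$ are pairwise coprime.

A prime that divides $q_l$ and $q_j$, with $l<j$, divides $\rho^l(\rho^{j-l}-1)$. It cannot divide $\rho$, because $q_l\equiv B\equiv1\pmod\rho$. So it divides $\rho^{j-l}-1$, hence $B$, hence $B-q_l=\rho^l$, a contradiction.

\medskip
We put $Q=\prod_jq_j$ and define $\gamma(\xi)$ by
$$\gamma(\xi)^\top y=Q\sum_{j=1}^m\frac{\ell_j(y)}{q_j}.$$
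Let $\Lambda$ be the lattice of the $y\in\Z^3$ with $\gamma(\xi)^\top y\equiv0\pmod Q$. By Claim~1, $y\in\Lambda$ if and only if $q_j$ divides $\ell_j(y)$ for every $j$. Since $B\equiv t_j\pmod{q_j}$, the triples of Lemma~\ref{lem:poly} give vectors $z=f(B)$ and $z^e=f^e(B)$ of $\Lambda$.

For $y\in\R^3$ write $\hat y_a=y_a/B^{m_a-1}$. We set
$$Y=2KB^{m_1-1},\qquad C=\{y\mid \hat y_1/2\le\hat y_2\le2\hat y_1,\ |\hat y_3|\le\hat y_1\}.$$
The terms of lower degree contribute at most $K/(B-1)\le1/40$ to each coordinate of $\hat z$ and of $\hat z^e/B$. Hence
\begin{equation}\label{eq:size}
\|\hat z-\lambda(1,\Phi(\xi),0)\|\le\lambda/10,\qquad\|\hat z\|\le2K,\qquad\|\hat z^e\|\le2KB .
\end{equation}
For the same reason the matrix $(\hat z^1,\hat z^2,\hat z^3)$ is strictly diagonally dominant, so $z^1,z^2,z^3$ are linearly independent.

\medskip\noindent{\bf Claim 2:} Every $y\in S(\xi)$ is a positive real multiple of $z$.

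Let $M$ be the matrix with columns $y,z,z^e$, and view $\ell_j$ as a row vector. We have $\ell_jM\equiv0\pmod{q_j}$. Multiplying by the adjugate of $M$, we see that $q_j$ divides $d_j\det M$. So $Q$ divides $(\prod_jd_j)\det M$. If $\det M\ne0$, this gives
$$|\det M|\ge Q/K\ge B^m/(2^mK).$$
On the other hand $\|\hat y\|\le4KR$ and $\sum_a(m_a-1)=m-2$, so \eqref{eq:size} gives
$$|\det M|\le 6\cdot4KR\cdot2K\cdot2KB\cdot B^{m-2}=96K^3RB^{m-1}.$$
By the choice of $B$, we must have $\det M=0$. This holds for $e=1,2,3$, so $y$ and $z$ are parallel. Both have a positive first coordinate, which proves the claim.

\medskip
By \eqref{eq:size}, $z\in C$ if and only if $\Phi(\xi)=1$. If $\Phi(\xi)=0$, Claim~2 shows that $S(\xi)$ is empty. If $\Phi(\xi)=1$, we take for $y^*$ the generator of $\Lambda\cap\R z$ with $y^*_1>0$. It satisfies $y_1^*\le z_1\le Y$. Finally, $Q$, $Y$, $C$ and the map $\gamma$ have polynomial length and were computed without knowing $\xi$.
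\end{proof}

For a $(k,\nu)$-formula, the fact that $\gamma$ is affine gives tables $\tau_{s,a}:[\nu]\to\Z$, computable in polynomial time, such that
\begin{equation}\label{eq:tables}
\gamma(\xi(i))^\top y=\sum_{s=1}^k\sum_{a=1}^3\tau_{s,a}(i_s)\,y_a .
\end{equation}
The constant term of $\gamma$ is absorbed in the tables with $s=1$. Whatever the size and depth of $\Phi$, only $3k$ non-linear terms remain.

\section{Multiplication by an entry of a table}\label{sec:table}

Fix $Q\ge2$ and a table $\tau:[\nu]\to\Z$. For $i\in[\nu]$ and $y,v\in\Z$, let $\chi(i,y,v)$ be $1$ if $v\equiv\tau(i)y\pmod Q$, and $0$ otherwise. We describe $\chi$ with a number of variables and constraints that does not depend on $\nu$.

Let $\omega=2\nu Q+1$ and $P=Q\omega$. We put
$$\theta_j=\omega\tau(j)+(1-\omega)j,\quad U(i,v)=-\omega v-(1-\omega)i,\quad V(y)=\omega y+1-\omega .$$
Then $U(i,v)+\theta_jV(y)$ is congruent to $\tau(j)y-v$ modulo $Q$, and to $j-i$ modulo $\omega$. For integers $U,V$, let $\kappa(U,V)$ be the number of $j\in[\nu]$ such that $P$ divides $U+\theta_jV$. Since $Q$ and $\omega$ are coprime,
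\begin{equation}\label{eq:kappa}
\kappa(U(i,v),V(y))=\begin{cases}\chi(i,y,v)&\text{if }1\le i\le\nu,\\0&\text{if }\nu<i\le2\nu.\end{cases}
\end{equation}

Let $H$ be a positive multiple of $P$, to be chosen later. We define partial quotients $a_1,\dots,a_{2\nu-1}$ by
$$a_{2j-1}=H,\qquad a_{2j}\in[P],\quad a_{2j}\equiv\theta_{j+1}-\theta_j\pmod P .$$
We define remainders by $r_{2\nu}=0$, $r_{2\nu-1}=1$ and $r_{l-1}=a_lr_l+r_{l+1}$. This sequence is non-increasing, and consecutive terms are coprime.

\subsection{The counting case}

Let $\{x\}$ be the fractional part of $x$. Let $\saw{x}=\{x\}-\frac12$ for $x\notin\Z$, and $\saw{x}=0$ for $x\in\Z$. Let $\Psi(x)=\{x\}^2-\{x\}+\frac16$, so that $|\Psi|\le\frac16$. The Dedekind--Rademacher sum is
$$\mathfrak s(h,h';x,x')=\sum_{\mu=0}^{h'-1}\saw{h\frac{\mu+x'}{h'}+x}\saw{\frac{\mu+x'}{h'}}.$$
Clearly $\mathfrak s(h+ah',h';x,x')=\mathfrak s(h,h';x+ax',x')$ for $a\in\Z$. Rademacher's reciprocity law \cite{Rademacher} states that, for coprime positive integers $h,h'$ and real $x,x'$,
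\begin{align*}
\mathfrak s(h,h';x,x')+\mathfrak s(h',h;x',x)={}&\saw{x}\saw{x'}-\frac{\eta}4\\
&+\frac12\Big(\frac h{h'}\Psi(x')+\frac{\Psi(hx'+h'x)}{hh'}+\frac{h'}h\Psi(x)\Big),
\end{align*}
where $\eta=1$ if both $x$ and $x'$ are integers, and $\eta=0$ otherwise. As in \cite{Knuth}, we iterate this law along the Euclidean algorithm.

\begin{lemme}\label{lem:dedekind}
For integers $U,V$, let $F(U,V)=\mathfrak s\big(r_1,r_0;\frac{U+\theta_1V}P,\frac VP\big)$. Then
$$\Big|F(U,V)-\frac H2\sum_{j=1}^\nu\Psi\Big(\frac{U+\theta_jV}P\Big)\Big|\le\nu P .$$
\end{lemme}
\begin{proof}
Let $x_0=V/P$, $x_1=(U+\theta_1V)/P$ and $x_{l+1}=a_lx_l+x_{l-1}$. By induction, $x_{2j}\equiv V/P$ and $x_{2j-1}\equiv(U+\theta_jV)/P$ modulo $1$. Let $F_l=\mathfrak s(r_l,r_{l-1};x_l,x_{l-1})$. Then $F_1=F(U,V)$ and $|F_{2\nu}|\le1/4$. For $1\le l<2\nu$ we have $\mathfrak s(r_{l-1},r_l;x_{l-1},x_l)=F_{l+1}$ and $0\le r_{l-1}/r_l-a_l\le1$. The reciprocity law therefore gives
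$$\Big|F_l+F_{l+1}-\frac{a_l}2\Psi(x_l)\Big|\le\frac14+\frac12\cdot\frac36=\frac12 .$$
Take the alternating sum over $l$. The odd indices give the main term. The even indices contribute at most $\nu P/12$, and the errors together with $F_{2\nu}$ contribute at most $\nu$.
\end{proof}

\begin{prop}\label{prop:count}
Given $Q$, $\tau$ and a rational $\varepsilon>0$, we can construct in polynomial time a positive integer $D$, sixteen linear inequalities and five affine forms $w_1,\dots,w_5$. These have integer coefficients, and involve $(i,y,v)$ and eight further variables $z$. The inequalities bound $z$ when $(i,y,v)$ is bounded, and for all $i\in[\nu]$ and $y,v\in\Z$,
$$\Big|\frac1D\sum_z w_1w_2w_3w_4w_5-\chi(i,y,v)\Big|\le\varepsilon,$$
where the sum is over the $z\in\Z^8$ that satisfy the inequalities.
\end{prop}
\begin{proof}
For an integer $e$, the second difference $\Psi(\frac{e+1}P)-2\Psi(\frac eP)+\Psi(\frac{e-1}P)$ equals $2/P^2-2/P$ if $P$ divides $e$, and $2/P^2$ otherwise. By Lemma~\ref{lem:dedekind}, the second difference of $F$ in $U$ is thus within $4\nu P$ of $H\nu/P^2-(H/P)\kappa(U,V)$. Let
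$$F^*=\sum_{\delta\in\{0,1\}^3}\ \prod_{l=1}^3(2\delta_l-1)\cdot F\big(U(i+\nu\delta_3,v)+\delta_1+\delta_2-1,\ V(y)\big).$$
This is the second difference at the index $i+\nu$ minus the one at the index $i$. By \eqref{eq:kappa}, $|(P/H)F^*-\chi(i,y,v)|\le8\nu P^2/H$. We take for $H$ the least multiple of $P$ that makes this at most $\varepsilon$.

Let $\Delta=Pr_0$. The number $F^*$ is a sum over $\delta$ and over $0\le\mu<r_0$. Each term is the product of the three forms $2\delta_l-1$ and of two factors $\saw{\phi/\Delta}$, where each $\phi$ is an integer affine form in $(i,y,v,\delta,\mu)$. For each of these two factors we introduce integers $e,e'$ with
$$0\le\phi-\Delta e<\Delta,\qquad0\le\Delta e'-\phi<\Delta .$$
They are uniquely determined, and $2\Delta\saw{\phi/\Delta}=2\phi-\Delta(e+e')$. So $4\Delta^2F^*$ is a sum of the required form, and we take $D=4\Delta^2H/P$.
\end{proof}

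\subsection{The decision case}

Here we take $H=4P$. Let $p_0=0$, $p_1=1$ and $p_{l+1}=a_lp_l+p_{l-1}$. The vectors $g_l=(p_l,(-1)^lr_l)$ satisfy $g_{l+1}=a_lg_l+g_{l-1}$. Hence any two consecutive ones form a basis of the same lattice $\Gamma$, whose determinant is
\begin{equation}\label{eq:det}
N=r_0=p_{2\nu}=p_{l+1}r_l+p_lr_{l+1}\qquad(0\le l<2\nu).
\end{equation}
Let $g'=g_1-\theta_1g_0$, so that $(g_0,g')$ is also a basis. By induction, $g_{2j}\equiv g_0$ and $g_{2j-1}\equiv g'+\theta_jg_0$ modulo $P\Gamma$.

\begin{defi}
A vector $(p,-r)\in\Gamma$ is clean if $0<p<N$, $0<r<N$, and the rectangle $[0,p]\times[0,r]$ contains no non-zero point of $\Gamma$.
\end{defi}

\begin{prop}\label{prop:decide}
For $i\in[\nu]$ and $y,v\in\Z$, we have $\chi(i,y,v)=1$ if and only if the coset $V(y)g'-U(i,v)g_0+P\Gamma$ contains a clean vector.
\end{prop}
\begin{proof}
Write $U=U(i,v)$ and $V=V(y)$. Suppose that $\chi(i,y,v)=1$. By \eqref{eq:kappa}, $P$ divides $U+\theta_jV$ for some $j$. Let $l=2j-1$, and take $h\in[P]$ with $h\equiv V\pmod P$. Then $hg_l$ lies in the coset. By \eqref{eq:det}, $N\ge Hp_lr_l>2hp_lr_l$, so $hp_l$ and $hr_l$ lie strictly between $0$ and $N$. A non-zero point $(p',r')\in\Gamma$ of the rectangle would form with $g_l$ a determinant of absolute value $p'r_l+r'p_l$. This number is positive and at most $2hp_lr_l<N$, which is impossible. So $hg_l$ is clean.

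Conversely, let $(p,-r)$ be a clean vector of the coset. Choose $l=2j-1$ with $p_{l-1}\le p<p_{l+1}$. The vector $g_{l-1}=(p_{l-1},r_{l-1})$ is not in the rectangle, so $r<r_{l-1}$. By \eqref{eq:det}, both $pr_l$ and $rp_l$ lie strictly between $0$ and $N$. Their difference is a determinant of two vectors of $\Gamma$, so it is zero. Thus $(p,-r)=hg_l$ for an integer $h$. Comparing coordinates in the basis $(g_0,g')$ gives $h\equiv V$ and $h\theta_j\equiv-U$ modulo $P$. By \eqref{eq:kappa}, $\chi(i,y,v)=1$.
\end{proof}

\section{Number of integer points in a simplex}\label{sec:count}

The cardinality of $S(\xi)$ depends on $y^*$, which we do not control. An average over the upper bound on $y_1$ will make all satisfying tuples contribute almost the same amount.

\begin{theo}\label{th:count}
Given a $(k,\nu)$-formula $\Phi$, we can construct in polynomial time an equation $(K)$ with $n=O(k)$ variables such that $\#\Phi$ can be computed in polynomial time from $\Phi$ and $\sigma(\alpha,\beta)$. Hence the denumerant, with data in binary and parameter $n$, is \#W[SAT]-hard under reductions that make one query.
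\end{theo}
\begin{proof}
Apply Theorem~\ref{th:formula} with $R=8\nu^k$, and let $Z=RY$. For $i\in[\nu]^k$, put
$$\Omega(i)=\sum_{e=0}^{Z-1}\Big(\big|\{y\in S(\xi(i))\mid y_1\le e\}\big|-2\,\big|\{y\in S(\xi(i))\mid 2y_1\le e\}\big|\Big),$$
and let $\Omega=\sum_i\Omega(i)$.

\medskip\noindent{\bf Claim:} We have $|2\Omega/Z-\#\Phi|\le1/8$.

If $\Phi(\xi(i))=0$, then $\Omega(i)=0$. Otherwise let $h=y_1^*\le Y$. The term of index $e$ is $\lfloor e/h\rfloor-2\lfloor e/(2h)\rfloor$, which is the parity of $\lfloor e/h\rfloor$. These terms form alternating runs of $h$ zeros and $h$ ones. So $|\Omega(i)-Z/2|\le h/2$, and $|2\Omega(i)/Z-1|\le1/R$. Summing over $i$ proves the claim.

\medskip
Let $\Pi$ be the polytope in the variables $i,y,e,\delta,v,o$ defined by
\begin{equation*}
\left\{
\begin{array}{l}
1\le i_s\le\nu,\quad 0\le v_{s,a}<Q\qquad(s\in[k],\ a\in[3])\\
\sum_{s,a}v_{s,a}=Qo\\
y\in C,\quad1\le y_1\le e<Z\\
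0\le\delta\le1,\quad2y_1\le e+(1-\delta)Z .
\end{array}\right.
\end{equation*}
Let $\chi_{s,a}$ be the function $\chi$ of the table $\tau_{s,a}$. For given $i$ and $y$, exactly one $v$ in the above range makes all the $\chi_{s,a}(i_s,y_a,v_{s,a})$ equal to $1$. By \eqref{eq:tables}, the sum of its entries is congruent to $\gamma(\xi(i))^\top y$ modulo $Q$. The last inequality is redundant when $\delta=0$. Therefore, summing over the integer points of $\Pi$,
$$\Omega=\sum(1-3\delta)\prod_{s,a}\chi_{s,a}(i_s,y_a,v_{s,a}).$$

Compute an upper bound $N_0\ge1$ on the number of these points, and let $\varepsilon=1/(96kN_0)$. Replace each $\chi_{s,a}$ by its approximation from Proposition~\ref{prop:count}, with its own eight variables and its own denominator $D_{s,a}$. Each product changes by at most $(1+\varepsilon)^{3k}-1\le6k\varepsilon$, so the sum changes by at most $1/8$. Expanding, we obtain a polytope $\Pi'$ with $O(k)$ variables and inequalities, and $O(k)$ integer affine forms $w_l$, such that
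$$\Big|\frac{2\Omega'}{Z\prod_{s,a}D_{s,a}}-\#\Phi\Big|\le\frac14,\qquad\text{where}\quad\Omega'=\sum_{z\in\Pi'\text{ integer}}\ \prod_lw_l(z).$$
So $\#\Phi$ is obtained from $\Omega'$ by rounding.

Compute an integer $M$ of polynomial length that exceeds $2|\Omega'|$ and all the values of the $|w_l|$ on $\Pi'$. For each $l$, add a variable $z'_l$ with $1\le z'_l\le w_l(z)+M$. The new polytope has $\sum_z\prod_l(w_l(z)+M)$ integer points. This number is congruent to $\Omega'$ modulo $M$, so it determines $\Omega'$. By Lemma~\ref{lem:agg}, it is the denumerant of an equation with $O(k)$ variables.
\end{proof}

For $\alpha_1,\dots,\alpha_n$ coprime to $q$, the \textit{Fourier--Dedekind sum} \cite{BR} is the rational number
$$s_b(\alpha;q)=\frac1q\sum_{\zeta^q=1,\ \zeta\ne1}\frac{\zeta^b}{\prod_{j=1}^n(1-\zeta^{\alpha_j})}.$$

\begin{cor}
With data in binary, the following problems are \#W[SAT]-hard under fpt Turing reductions: counting the integer points of a rational simplex, with the dimension as parameter; and computing $s_b(\alpha;q)$, with parameter $n$.
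\end{cor}
\begin{proof}
The solutions of $(K)$ are the integer points of a simplex in $\R^n$. For the second problem, note that $\sigma(\alpha,\beta)$ is the coefficient of $X^\beta$ in the polynomial $\prod_j(1-X^{(\beta+1)\alpha_j})/(1-X^{\alpha_j})$. The number $q=1+\beta(\sum_j\alpha_j)\prod_j\alpha_j$ exceeds its degree and is coprime to each $\alpha_j$. Averaging over the $q$th roots of unity, which is a discrete form of the integral in \cite{PVL}, gives
$$\sigma(\alpha,\beta)=\frac{(\beta+1)^n}q+\sum_{J\subseteq[n]}(-1)^{|J|}s_{b(J)}(\alpha;q),$$
where $b(J)=(\beta+1)\sum_{j\in J}\alpha_j-\beta$.
\end{proof}

An upper bound can be read from Barvinok's algorithm.

\begin{prop}
The denumerant, with parameter $n$, can be computed in fpt time with an oracle in \#W[P].
\end{prop}
\begin{proof}
Apart from trivial cases, the Hermite normal form turns the problem into counting the integer points of a full-dimensional rational simplex in $\R^d$, with $d=n-1$. We use the algorithm as presented in \cite{BP}. It starts from the duals of the $d+1$ vertex cones, whose indices are at most $2^{L^{O(1)}}$. One step replaces a cone of index $I>1$, modulo lower-dimensional cones, by at most $d$ signed cones of index at most $I^{1-1/d}$. The step needs one shortest vector for the infinity norm, which is found in fpt time by \cite{Lenstra}. It multiplies the largest norm of a generator by at most $d$. The recursion has depth $O(d\log L)$. So each leaf has polynomial length, is named by a word of $\ell=O(d^2\log L)$ bits, and can be computed from this word in fpt time.

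The generating function of the simplex is the sum, over the leaves, of terms $\pm x^v/\prod_{e=1}^d(1-x^{w_e})$. Substitute $x_j=\exp(tN^j)$, where $N$ is an integer exceeding an a priori bound on the entries of all the $w_e$. No denominator vanishes identically, and the number of integer points is the sum of the constant terms at $t=0$. Each constant term is a rational number computable in polynomial time from its leaf.

Multiply these numbers by $2^{\ell+2}$ and round them down. The sum of the resulting integers determines the count. This sum is known once we know, for each sign and each bit position, how many words give an integer with that sign and with that bit set in its absolute value. These numbers are values of a function in \#W[P].
\end{proof}

\section{The Frobenius number}\label{sec:frob}

Reductions of $\forall\exists$ statements to the Frobenius problem go back to \cite{Matsubara}. We need one that adds only a constant number of variables.

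\begin{lemme}\label{lem:frob}
Given an equation $(K)$, a vector $e\in\Z^n$ and an integer $W\ge2$, we can construct in polynomial time a vector $\alpha'$ of $n+5$ positive integers with $\gcd(\alpha')=1$, and an integer $T$, with the following property: $g(\alpha')<T$ if and only if $e^\top x$ takes every value modulo $W$ on the solutions of $(K)$.
\end{lemme}
\begin{proof}
Multiply $(K)$ by $4W$, so that $4W$ divides $\beta$. The group $\Z_{2\beta+1}\times\Z_W$ is then cyclic of order $q=(2\beta+1)W$. We give it the following $n+4$ generators:
\begin{itemize}
\item $(\alpha_j,e_j)$, of cost $(\beta-1)\alpha_j$, for $j\in[n]$;
\item the \textit{up steps} $(1,0)$ and $(1,1)$, of cost $\beta$;
\item the \textit{down steps} $(-1,0)$ and $(-1,1)$, of cost $\beta-1$.
\end{itemize}
The cost of a group element is the least total cost of a sum of generators equal to it. Let $\Theta=\beta(\beta-1)$.

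Consider an element $(r,v)$ with $-\beta\le r\le\beta$ and $0\le v<W$. If $W\le r<\beta$, it is a sum of $r$ up steps. If $r\le-W$, it is a sum of $|r|$ down steps. If $|r|<W$, it is a sum of $W$ up steps and $W-r$ down steps, of total cost at most $3W\beta$. In these three cases its cost is at most $\Theta$.

Now let $r=\beta$, and take a representation of cost at most $\Theta$. Let $h$ be the sum in $\Z$ of the first coordinates of its terms. The cost is at least $(\beta-1)|h|$, so $|h|\le\beta$ and $h=\beta$. The cost then equals $(\beta-1)h$, which excludes up and down steps. So $(\beta,v)$ has cost at most $\Theta$ if and only if some solution of $(K)$ has $e^\top x\equiv v\pmod W$.

Identify the group with $\Z_q$. Let $\alpha'$ consist of $q$ and, for each generator of residue $b\in\{0,\dots,q-1\}$ and cost $c$, of the number $b+q^2c$. The up steps generate the group, so $\gcd(\alpha')=1$. A cheapest representation has fewer than $q$ terms, since otherwise a non-empty subsum would be zero. Hence, in a residue class of cost $c$, the least non-negative integer combination of $\alpha'$ lies in $[q^2c,\,q^2(c+1))$. The largest of these $q$ least combinations is $g(\alpha')+q$ \cite{BS}. So all costs are at most $\Theta$ if and only if $g(\alpha')<T$, where $T=q^2(\Theta+1)-q$.
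\end{proof}

\begin{theo}\label{th:frob}
Given a $(k,\nu)$-formula $\Phi$, we can construct in polynomial time a vector $\alpha'$ of $O(k)$ positive integers with $\gcd(\alpha')=1$, and an integer $T$, such that $\#\Phi>0$ if and only if $g(\alpha')\ge T$. Hence the Frobenius problem, with data in binary and the number of generators as parameter, is W[SAT]-hard under many-one reductions.
\end{theo}
\begin{proof}
Apply Theorem~\ref{th:formula} with $R=1$. By \eqref{eq:tables}, $\#\Phi>0$ if and only if there are integers $i,y,v,o$ with
$$i\in[\nu]^k,\quad y\in C,\quad1\le y_1\le Y,\quad0\le v_{s,a}<Q,\quad\sum_{s,a}v_{s,a}=Qo,$$
and $\chi_{s,a}(i_s,y_a,v_{s,a})=1$ for all $s,a$. For each pair $(s,a)$, we add two integer variables that describe a vector $(p,-r)$ of the coset in Proposition~\ref{prop:decide}, and we require $0<p,r<N$. Here $\Gamma$ and $N$ are those of the table $\tau_{s,a}$. This defines a polytope $\Pi\subset\R^d$ with $O(k)$ variables and inequalities. We have $\#\Phi>0$ if and only if, for some integer point $z$ of $\Pi$, none of the $3k$ rectangles contains a non-zero point of its lattice.

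Enclose $\Pi\cap\Z^d$ in a translate $\mathcal X$ of $\{0,\dots,W_0-1\}^d$, with $W_0\ge2$. Then $\#\Phi=0$ if and only if every $z\in\mathcal X$ satisfies one of the following $O(k)$ conditions: either $z$ violates a given inequality of $\Pi$, or a given rectangle contains a point of its lattice whose coordinates sum to at least $1$. Each condition consists of at most five inequalities in $z$ and in two auxiliary integers, and these integers can be bounded a priori by a number of polynomial length.

Introduce a binary variable for each condition, and require these variables to sum to $1$. Relax the inequalities of a condition by a sufficiently large constant when its variable is $0$. Together with the bounds, this gives a polytope with $O(k)$ variables and inequalities. Its integer points project into $\mathcal X$, and they project onto $\mathcal X$ if and only if $\#\Phi=0$.

Aggregate this polytope by Lemma~\ref{lem:agg}. Let $W=W_0^d$, and let $e^\top x=\sum_{j=1}^dW_0^{j-1}x_j$, where $x_1,\dots,x_d$ are the translated coordinates of $z$. This form maps any translate of $\mathcal X$ in $\Z^d$ bijectively onto $\Z_W$. So it takes every value modulo $W$ on the solutions if and only if $\#\Phi=0$. We conclude by Lemma~\ref{lem:frob}.
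\end{proof}

Since both reductions keep the parameter linear, they also constrain the exponent of the running time.

\begin{cor}
Suppose that the denumerant or the Frobenius number can be computed in time $f(n)L^{o(n)}$. Then, for every fixed $\varepsilon>0$, the satisfiability of a Boolean formula $F$ of arbitrary depth with $N$ variables can be decided in time $2^{\varepsilon N}|F|^{O(1)}$.
\end{cor}
\begin{proof}
Split the variables into $k$ blocks of size at most $\lceil N/k\rceil$, and let $i_s\in[\nu]$ encode an assignment of the $s$th block, where $\nu=2^{\lceil N/k\rceil}$. Each variable becomes a disjunction of at most $\nu$ of the $\xi_{s,j}$. Theorem~\ref{th:count} or Theorem~\ref{th:frob} gives an instance with $n=O(k)$ and $L=(k\nu|F|)^{O(1)}$. It remains to take for $k$ a large enough constant.
\end{proof}

\section{Bibliography}
\renewcommand{\bibsection}{}

\begin{thebibliography}{99}

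\bibitem{Barrington} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. \textit{J. Comput. System Sci.} 38 (1989), 150--164.

\bibitem{Barvinok} A.~Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. \textit{Math. Oper. Res.} 19 (1994), 769--779.

\bibitem{BP} A.~Barvinok and J.~Pommersheim. An algorithmic theory of lattice points in polyhedra. \textit{MSRI Publications} 38 (1999), 91--147.

\bibitem{BR} M.~Beck and S.~Robins. \textit{Computing the Continuous Discretely}. Springer, 2007.

\bibitem{BC} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \textit{SIAM J. Comput.} 21 (1992), 54--58.

\bibitem{Bradley} G.~H. Bradley. Transformation of integer programs to knapsack problems. \textit{Discrete Math.} 1 (1971), 29--45.

\bibitem{BS} A.~Brauer and J.~E. Shockley. On a problem of Frobenius. \textit{J. Reine Angew. Math.} 211 (1962), 215--220.

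\bibitem{DDHSW} D.~Dadush, A.~D\"urr, T.~Hamm, J.~Schmidt and K.~W\k{e}grzycki. A simple algorithm for counting solutions to integer programs. arXiv:2610.19200, 2026.

\bibitem{EH} F.~Eisenbrand and N.~H\"ahnle. Minimizing the number of lattice points in a translated polygon. arXiv:1207.0979, 2012.

\bibitem{FG} J.~Flum and M.~Grohe. \textit{Parameterized Complexity Theory}. Springer, 2006.

\bibitem{Herrmann} A.~Herrmann. Integer quadratic programming is W[1]-hard parameterized by the number of variables. arXiv:2608.17818, 2026.

\bibitem{Kannan83} R.~Kannan. Polynomial-time aggregation of integer programming problems. \textit{J. ACM} 30 (1983), 133--145.

\bibitem{Kannan92} R.~Kannan. Lattice translates of a polytope and the Frobenius problem. \textit{Combinatorica} 12 (1992), 161--177.

\bibitem{Knuth} D.~E. Knuth. Notes on generalized Dedekind sums. \textit{Acta Arith.} 33 (1977), 297--325.

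\bibitem{Lenstra} H.~W. Lenstra. Integer programming with a fixed number of variables. \textit{Math. Oper. Res.} 8 (1983), 538--548.

\bibitem{Matsubara} S.~Matsubara. The computational complexity of the Frobenius problem. arXiv:1602.05657, 2016.

\bibitem{NP} D.~Nguyen and I.~Pak. Short Presburger arithmetic is hard. \textit{FOCS 2017}; arXiv:1708.08179.

\bibitem{PVL} P.-L. Poirion, K.~Vu and L.~Liberti. On an optimal constraint aggregation method for integer programming and on an analytic expression of the number of integer points in a polytope. arXiv:1605.08742, 2016.

\bibitem{Rademacher} H.~Rademacher. Some remarks on certain generalized Dedekind sums. \textit{Acta Arith.} 9 (1964), 97--105.

\bibitem{RA} J.~L. Ram\'irez Alfons\'in. Complexity of the Frobenius problem. \textit{Combinatorica} 16 (1996), 143--147.

\bibitem{Rothvoss} T.~Rothvoss. A note on the $\Sigma_2^P$-completeness of the Frobenius number. arXiv:2608.30036, 2026.

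\bibitem{Spira} P.~M. Spira. On time-hardware complexity tradeoffs for Boolean functions. \textit{Proc. 4th Hawaii Int. Conf. on System Sciences} (1971), 525--527.

\bibitem{XZ} G.~Xin and Z.~Zhang. Polynomial-time lattice-point counting without Barvinok decomposition. arXiv:2608.11709, 2026.

\end{thebibliography}

\end{document}
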